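# Exact criteria for the iterative solvability of Bregman inverse strongly monotone inclusions in separable reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a zero of the sum of a Bregman inverse strongly monotone operator and a maximal monotone operator can be approximated by some deterministic method that uses exact values of the first operator and exact resolvents of the second. The space is separable and reflexive. The kernel and its conjugate are Fréchet differentiable and bounded on bounded sets. A piecewise pseudomonotonicity condition on the kernel yields a strongly convergent method. If the condition fails, then after two real variables are adjoined no method converges even weakly on all solvable problems. With no adjoined variables, a space admits a convergent method for some kernel if and only if it carries a kernel with weakly sequentially continuous gradient. Thus no kernel works on $L^p[0,1]$, $1<p<\infty$, $p\ne2$, while some spaces without an equivalent uniformly convex norm admit a strongly convergent method. That method uses nonconvex subproblems and is not claimed to be efficient. An example shows that two published forward-backward schemes fail for every step size, even when both operators are monotone.

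*Keywords:* maximal monotone operator; Bregman distance; reflexive Banach space; weak convergence; strong convergence

*MSC 2020:* 47H05, 47J25, 46B03

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. Consider the problem of finding $x\in E$ with

$$0\in(A+B)x,\tag{1.1}$$

where $A\colon E\to E^*$ and $B$ is maximal monotone. If $E$ is a Hilbert space and $A$ is inverse strongly monotone, the standard tool is forward-backward splitting [11]. In a Banach space one chooses a Legendre function $f$ and forms

$$T_\lambda=(\nabla f+\lambda B)^{-1}(\nabla f-\lambda A),\qquad\lambda>0.$$

Following Butnariu and Kassay [6], $A$ is called *Bregman inverse strongly monotone* (BISM) if

$$\langle\nabla f^*(\nabla f(x)-Ax)-\nabla f^*(\nabla f(y)-Ay),\,Ax-Ay\rangle\ge0\qquad\forall x,y\in E.$$

Reich and Sabach [14] approximated common zeros of BISM operators, and Ogbuisi and Izuchukwu [13] took up the sum (1.1). In 2022, Tang, Promkam, Cholamjiak and Sunthrayuth [15] asked whether the theory extends beyond uniformly convex and uniformly smooth spaces. They proposed a Mann scheme and a Halpern scheme, both of the form

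$$x_{n+1}=\nabla f^*\big((1-\beta_n-\theta_n)\nabla f(x_0)+\beta_n\nabla f(x_n)+\theta_n\nabla f(T_\lambda x_n)\big).\tag{1.2}$$

They stated weak convergence of the first when $\nabla f$ is weakly sequentially continuous, and strong convergence of the second without this hypothesis. Both statements rest on an inequality [15, Lemma 2.6(i)] which fails, and Section 5 gives a counterexample to both. The convergence theorems of Bùi and Combettes [5] and of Izuchukwu, Reich and Shehu [7] assume that $A$ is monotone, which a BISM operator need not be. This leaves the following question.

**Question.** For which functions $f$, and in which spaces, is there *any* method that solves all solvable problems (1.1) with a BISM operator $A$?

We treat separable spaces and the kernels and deterministic methods defined in Section 2. These kernels include those of [15].

* Theorem 3.8 gives a necessary and sufficient condition on $f$, provided that finitely many real variables may be adjoined to the problem.
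* Theorem 3.12 needs no such proviso. It shows that $E$ admits a weakly convergent method for some kernel if and only if it admits a strongly convergent one for some kernel. This happens exactly when some kernel on $E$ has a weakly sequentially continuous gradient.

So, up to a change of kernel, the hypothesis that [15] drops in passing from weak to strong convergence is precisely what any method needs.

Several ideas are borrowed. Our condition on $f$ is a variant of Brézis's pseudomonotonicity [3]. The lower bound combines resisting oracles [12] with the alternation familiar from Hurewicz's theorem [10]. The construction of a new kernel is inspired by blocking arguments such as those in [9], and the argument for $L^p$ follows Kalton's approach to property (M) [8].

Section 2 contains preliminaries and Section 3 the main results. Section 4 applies them to concrete spaces and kernels, and Section 5 gives the example.

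## 2. Preliminaries

Except in Section 5, $E$ is an infinite-dimensional separable real reflexive space. We write $\mathbb B$ for the closed unit ball of the space at hand. Balls have positive radius, and "weakly continuous" means weakly sequentially continuous.

A *kernel*, on $E$ or on a finite-dimensional space, is a convex function $f$ such that $f$ and $f^*$ are finite, Fréchet differentiable and bounded on bounded sets. Put

$$G=\nabla f,\qquad H=\nabla f^*,\qquad D_f(y,x)=f(y)-f(x)-\langle y-x,Gx\rangle.$$

We use two standard facts about a continuous convex function $q$ [2, Chapters 4 and 5]. First, $q^*$ is bounded on bounded sets if and only if $q$ is strongly coercive. Second, in that case $q^*$ is Fréchet differentiable at $\xi$ if and only if every minimizing sequence of $q-\langle\cdot,\xi\rangle$ converges in norm.

Hence every function satisfying [15, Assumption 3.1(ii)] is a kernel. For any kernel, $G$ and $H$ are mutually inverse homeomorphisms that are bounded on bounded sets, and

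$$\inf\{D_f(y,x):\|y-x\|\ge\varepsilon\}>0\qquad(x\in E,\ \varepsilon>0).\tag{2.1}$$

The same holds for $f^*$. Define

$$\Phi_u y=H(Gy+u),\qquad\Gamma=\Gamma_f=\{(x,y,u)\in E\times E\times E^*:Gx-Gy=u\}.$$

Thus $(x,y,u)\in\Gamma$ means $x=\Phi_uy$. The resolvent of a maximal monotone operator $M$ is $\operatorname{Res}_M=(G+M)^{-1}G$.

**Lemma 2.1.** *An operator $A\colon E\to E^*$ is BISM if and only if $A=G-G\operatorname{Res}_M$ for a maximal monotone $M$. In that case $x$ solves (1.1) if and only if some $(x,y,u)\in\Gamma$ satisfies $u\in My$ and $-u\in Bx$. Resolvents are continuous, and the solution set is closed.*

*Proof.* The BISM inequality says that $H(G-A)$ is $G$-firmly nonexpansive. By [1, Corollary 5.2], the everywhere defined maps with this property are exactly the resolvents of maximal monotone operators. The description of solutions follows.

If $y=\operatorname{Res}_Mq$ and $y'=\operatorname{Res}_Mq'$, then

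$$D_f(y',y)\le\langle y'-y,Gy'-Gy\rangle\le\|y'-y\|\,\|Gq'-Gq\|.$$

By (2.1) and convexity, $D_f(y',y)/\|y'-y\|$ is bounded away from zero for $\|y'-y\|\ge\varepsilon$. This gives continuity. The solutions are the fixed points of $\operatorname{Res}_B\operatorname{Res}_M$, so they form a closed set. □

**Lemma 2.2.** *Let $q$ be a differentiable function on a reflexive space with weakly continuous gradient. If $w_n\rightharpoonup0$, then $q(x+w_n)-q(w_n)\to q(x)-q(0)$.*

*Proof.* Apply dominated convergence to $\int_0^1\langle x,\nabla q(tx+w_n)\rangle\,dt$. □

This is an identity of Brézis–Lieb type [4].

**Definition 2.3.** A *method for $f$* is a deterministic rule which at step $n$ requests one exact value $Aq$ or $\operatorname{Res}_{\lambda B}q$ and then outputs a point $z_n\in E$. The request, including $q\in E$ and $\lambda>0$, and the output may depend in any way on $f$ and on the answers received so far. The method is *weakly (strongly) convergent* if $z_n$ converges weakly (strongly) to a solution whenever $A$ is BISM, $B$ is maximal monotone and (1.1) is solvable.

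No continuity or measurability of the rule is assumed. Schemes with several evaluations per iteration are covered by repeating outputs. An answer is equivalent to one graph point: the pair $(y,u)\in\operatorname{gra}M$ with $Gy+u=Gq$, or the pair $(x,b)\in\operatorname{gra}B$ with $Gx+\lambda b=Gq$.

## 3. Main results

### 3.1. Strong convergence theorem

**Definition 3.1.** A set $Z\subset\Gamma$ is *regular* if the following holds. Whenever a sequence in $Z$ satisfies $(x_n,y_n,u_n)\rightharpoonup(x,y,u)$ and the limits

$$\alpha=\lim\langle x_n-x,u_n\rangle,\qquad\beta=\lim\langle y_n-y,u_n\rangle\tag{3.1}$$

exist with $\alpha\le0\le\beta$, we have $(x,y,u)\in\Gamma$ and $\alpha=\beta=0$. The kernel is *piecewise regular* if $\Gamma$ is a countable union of regular sets.

Regularity is pseudomonotonicity of $(x,y)\mapsto(Gx-Gy,Gy-Gx)$ on $Z$, with the sign condition imposed on each variable separately. We will use the identity

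$$\lim\langle y_n-y',u_n-u'\rangle=\beta+\langle y-y',u-u'\rangle\tag{3.2}$$

and its analogue for $x_n$ and $\alpha$.

Let $f$ be piecewise regular and let $(q_k)$ be dense in $E$. Enumerate as $(Z_j,K_j)$ all pairs formed by a member of a fixed countable regular cover of $\Gamma$ and a closed ball of rational radius centred at some $q_k$.

**Algorithm 3.2.** At stage $n$, evaluate $Aq_n$ and $\operatorname{Res}_Bq_n$ to obtain $(y^n,a^n)\in\operatorname{gra}M$ and $(x^n,b^n)\in\operatorname{gra}B$. Put

$$\Gamma_n=\{(x,y,u)\in\Gamma:\langle y-y^k,u-a^k\rangle\ge0,\ \langle x-x^k,-u-b^k\rangle\ge0\ \ \forall k\le n\}.$$

Set $C_0=E$. For $m=1,\dots,n$, let $j=j(n,m)$ be the least index such that $K_j$ has radius at most $1/m$ and some $(x,y,u)\in\Gamma_n\cap Z_j$ has $x\in C_{m-1}\cap K_j$. Set $C_m=C_{m-1}\cap K_j$. Output a point $z_n\in C_n$.

**Theorem 3.3.** *If $f$ is piecewise regular, Algorithm 3.2 is a strongly convergent method.*

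*Proof.* Let (1.1) be solvable. The sets $\Gamma_n$ decrease and contain all solution triples, so the algorithm is well defined.

We claim that a bounded closed convex set $C$ contains a solution if, for a fixed regular $Z$ and all $n$, there is $(x_n,y_n,u_n)\in\Gamma_n\cap Z$ with $x_n\in C$. Indeed,

$$f(y_n)-f(y^1)\le\langle y_n-y^1,Gy_n\rangle\le\langle y_n-y^1,Gx_n-a^1\rangle,$$

so the triples are bounded. Pass to a subsequence with a weak limit $(x,y,u)$ and limits (3.1).

By Lemma 2.1 the points $(y^k,a^k)$ are dense in $\operatorname{gra}M$. So (3.2) gives $\beta+\langle y-y',u-u'\rangle\ge0$ for all $(y',u')\in\operatorname{gra}M$. If $\beta<0$, maximality gives $u\in My$, and the choice $(y',u')=(y,u)$ is a contradiction. Thus $\beta\ge0$, and likewise $\alpha\le0$. Regularity yields $(x,y,u)\in\Gamma$ and $\alpha=\beta=0$. Maximality now gives $u\in My$ and $-u\in Bx$. Since $x\in C$, the claim is proved.

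Suppose that $C_{m-1}$ is eventually independent of $n$ and contains a solution. Then $j(n,m)$ is eventually nondecreasing and bounded, hence eventually constant. By the claim, the eventual set $C_m$ contains a solution. By induction we obtain nested closed sets that contain solutions and have diameters tending to zero. Their common point is a solution, and $z_n$ converges to it. □

**Corollary 3.4.** *If $G$ is weakly continuous, then $\Gamma$ is regular, and there is a strongly convergent method for $f$.*

*Proof.* Take a sequence as in Definition 3.1. Its limit lies in $\Gamma$. The sequences $w_n=Gx_n-Gx$ and $w_n'=Gy_n-Gy$ are weakly null, and convexity gives

$$f^*(Gx+w_n')\ge f^*(Gx+w_n)-\langle x_n,u_n-u\rangle,$$
$$f^*(Gy+w_n)\ge f^*(Gy+w_n')+\langle y_n,u_n-u\rangle.$$

The map $H=G^{-1}$ is bounded on bounded sets, so it is weakly continuous as well. Adding the two inequalities and applying Lemma 2.2 to $f^*$ gives $\beta\le\alpha$. Hence $\alpha=\beta=0$. □

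### 3.2. An obstruction to weak convergence

A *sample* is a pair $S=(S^+,S^-)$ of finite subsets of $E\times E^*$ such that $\langle y-y',u-u'\rangle>0$ for distinct elements of $S^+$, and $\langle x-x',u-u'\rangle<0$ for distinct elements of $S^-$. Unions and inclusions are taken componentwise. We use the following terms.

* $(M,B)$ *extends* $S$ if $u\in My$ for $(y,u)\in S^+$ and $-u\in Bx$ for $(x,u)\in S^-$.
* A *match* of $S$ is a triple $(x,y,u)$ with $(y,u)\in S^+$ and $(x,u)\in S^-$. The sample is *clean* if none of its matches lies in $\Gamma$.
* A triple $P=(x,y,u)$ is identified with the sample $(\{(y,u)\},\{(x,u)\})$. It is *compatible* with $S$ if $\langle y-y',u-u'\rangle>0$ for all $(y',u')\in S^+$ and $\langle x-x',u-u'\rangle<0$ for all $(x',u')\in S^-$.

Compatibility is an open condition on $P$. It implies that the functional $u$ does not occur in $S$.

**Lemma 3.5.** *Let $S$ be a clean sample. Let $P_t=(x_t,y_t,u)$, $0\le t\le1$, be a continuous injective path in $\Gamma$ with $u$ constant and $P_0$ compatible with $S$. For every method there are an arbitrarily small $t$ and continuous strictly monotone $M,B\colon E\to E^*$ extending $S\cup P_t$ such that $x_t$ is the only solution and the method never receives either of the two graph points of $P_t$.*

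*Proof.* Shorten the path so that $y_t-y_0$ and $x_t-x_0$ lie in $\mathbb B$ and every $P_t$ is compatible with $S$.

Choose a sequence $(\xi_j)$ in $E^*$ that separates points, satisfies $\sum\|\xi_j\|^2<\infty$, and has all functionals of $S\cup P_0$ in its span. Let $Rx=(\langle x,\xi_j\rangle)_j$, and let $V$ be the closure of $R(E)$ in $\ell^2$. Then $R\colon E\to V$ is compact and injective, and $R^*$ is injective. Each functional $u'$ of $S\cup P_0$ has the form $R^*a'$.

The pairs $(Ry',a')$ coming from $(S\cup P_0)^+$ form a finite strictly monotone set. For small $\mu>0$ so do the pairs $(Ry',a'-2\mu Ry')$, which therefore define an inverse strongly monotone map on a finite set. Extend it to $V$ by Kirszbraun's theorem and add $2\mu I$. This gives a Lipschitz $2\mu$-strongly monotone map $N_0$ with $N_0Ry'=a'$. In the same way we obtain $N_0'$ with $N_0'Rx'=-a'$ on $(S\cup P_0)^-$.

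The linear span of $N_0R(E)\cup N_0'R(E)$ is $\sigma$-compact, so it misses some unit vector $h\in V$. Let $d$ and $d'$ be the distance functions to the finite sets of points $Ry'$ and $Rx'$, respectively. Put

$$N=N_0+\mu\,d(\cdot)h,\qquad N'=N_0'+\mu\,d'(\cdot)h.$$

These maps are Lipschitz and $\mu$-strongly monotone. The equation $NRy+N'Rx=0$ forces $d(Ry)+d'(Rx)=0$. Hence it holds only at matches of $S\cup P_0$.

Fix $\delta\in(0,1)$ so small that $N(I-\psi)$ and $N'(I-\psi)$ are strongly monotone for every $\delta$-Lipschitz $\psi$. Suppose that $\psi,\psi'\colon V\to R(\mathbb B)$ are $\delta$-Lipschitz, vanish at the points coming from $S^+$ and $S^-$ respectively, and satisfy

$$\psi(Ry_t)=R(y_t-y_0),\qquad\psi'(Rx_t)=R(x_t-x_0).\tag{3.3}$$

Then

$$M=R^*N(I-\psi)R,\qquad B=R^*N'(I-\psi')R$$

are continuous and strictly monotone, hence maximal monotone, and they extend $S\cup P_t$. The maps $I-\psi$ and $I-\psi'$ are injective and send $R(E)$ into itself. So $My+Bx=0$ holds only at matches of $S\cup P_t$. Since $S$ is clean, $x_t$ is the only solution.

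We now construct $t,\psi,\psi'$ while running the method. Start with $t=0$ and $\psi=\psi'=0$. Throughout, $\psi$ and $\psi'$ are constant near $Ry_t$ and $Rx_t$, respectively. Also $y_t$ and $x_t$ differ from the first components of the corresponding points of $S$ and of the earlier answers.

Before answering the $n$-th request, choose a Lipschitz function $\chi\colon V\to[0,1]$ that equals $1$ near $Ry_t$. Let it be supported in a neighbourhood of $Ry_t$ on which $\psi$ is constant and which misses the images under $R$ of those finitely many first components. Replace $t$ by a nearby $t'$, and replace $\psi$ by $\psi+\chi(\cdot)R(y_{t'}-y_t)$. Modify $\psi'$ in the same way.

If $t'$ is close enough to $t$, all the stated properties persist, the earlier answers are unchanged, and the changes have supremum norm and Lipschitz constant at most $2^{-n}\delta$. For at most one value of $t'$ would the request be answered by a graph point of $P_{t'}$. We avoid that value, answer with the current operators, and keep all later parameters a fixed positive distance from it.

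Taking the parameter changes summable and small, we obtain limits $t,\psi,\psi'$ that satisfy (3.3) and reproduce every answer. □

Let $S$ be a sample and $O\subset\Gamma$. A *decoy for $O$ over $S$* is a clean sample $Q$ with two properties:

* $S\cup Q$ is a sample, and no functional occurs in both $S$ and $Q$;
* every sample containing $Q$ is compatible with some point of $O$.

**Proposition 3.6.** *Suppose that $Z\subset\Gamma$ has the following properties.*

(a) *Each point of $Z$ is the origin of a continuous injective path in $Z$ with constant $u$.*

(b) *$Z$ contains two points compatible with each other.*

(c) *If $O\ne\emptyset$ is relatively open in $Z$ and its points are compatible with a sample $S$, then there is a decoy for $O$ over $S$.*

*Then there is no weakly convergent method for $f$.*

*Proof.* Suppose there is one. The two points in (b) have different first components. Hence there are $v\in E^*$, open intervals $I_0,I_1$ with disjoint closures, and neighbourhoods $O_0,O_1$ of the two points in $Z$ such that $\langle x,v\rangle\in I_i$ on $O_i$. Let $P_0$ be the first point. Shrink $O_1$ so that its points are compatible with $P_0$, and let $S_0$ be a decoy for $O_1$ over $P_0$. Put $n_{-1}=0$.

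At the start of round $k\ge0$ we have a clean sample $S_k$ and a point $P_k\in O_k$ compatible with it. The sample contains the first $n_{k-1}$ answers and a decoy for $O_{k+1}$.

By (a) and Lemma 3.5, there is a problem extending $S_k$ whose only solution triple $P_k'$ lies in $O_k$. On this problem the method repeats its first $n_{k-1}$ steps and converges weakly to the solution. So there is $n_k>n_{k-1}$ with

$$\langle z_{n_k},v\rangle\in I_{k\bmod2}.\tag{3.4}$$

Add the first $n_k$ answers to $S_k$ and call the result $S_k'$. By Lemma 3.5, $S_k'$ is a clean sample and $P_k'$ is compatible with it.

The decoy provides $P_{k+1}\in O_{k+1}$ compatible with $S_k'\cup P_k'$. Choose an open neighbourhood $O_{k+2}\subset O_k$ of $P_k'$ in $Z$, of diameter at most $2^{-k}$, whose points are compatible with $S_k'\cup P_{k+1}$. Let $Q$ be a decoy for $O_{k+2}$ over $S_k'\cup P_{k+1}$, and put $S_{k+1}=S_k'\cup Q$. This completes the round.

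The points $P_{2k}$ converge in norm to some $P\in\Gamma$. The limit satisfies the non-strict compatibility inequalities with every $S_k$. By Zorn's lemma there are maximal monotone $M$ and $B$ extending $P$ and all the samples $S_k$. The resulting problem is solvable and gives the method the same answers as above. By (3.4), $(z_n)$ does not converge weakly, a contradiction. □

**Lemma 3.7.** *Let $(x,y,u)\in\Gamma$, $y\ne\bar y$ and $x-\bar x\notin\mathbb R(y-\bar y)$. Then $(x,y,u)$ is a limit of points of $\Gamma$ compatible with $(\bar x,\bar y,u)$. This also holds for kernels on finite-dimensional spaces.*

*Proof.* Choose $v$ with $\langle y-\bar y,v\rangle>0>\langle x-\bar x,v\rangle$. Take $(\Phi_{u+\varepsilon v}y,\,y,\,u+\varepsilon v)$ for small $\varepsilon>0$. □

### 3.3. The criterion for a kernel

Write $(f\oplus\psi)(x,s)=f(x)+\psi(s)$, and let $\varphi(s)=(s_1^4+s_2^4)/4$ on $\mathbb R^2$.

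**Theorem 3.8.** *For a kernel $f$ on $E$, the following are equivalent.*

(i) *$f$ is piecewise regular.*

(ii) *There is a strongly convergent method for $f$, and for $f\oplus\psi$ whenever $\psi$ is a kernel on a finite-dimensional space.*

(iii) *There is a weakly convergent method for $f\oplus\varphi$.*

*Proof.* We have $\Gamma_{f\oplus\psi}=\Gamma_f\times\Gamma_\psi$, and $Z\times\Gamma_\psi$ is regular whenever $Z$ is. So Theorem 3.3 gives (i)$\Rightarrow$(ii). The implication (ii)$\Rightarrow$(iii) is trivial.

Suppose that (i) fails. Remove from $\Gamma_f$ all relatively open sets that are countable unions of regular sets. By separability, the removed set is itself such a union. Hence the remainder $Z_0$ is nonempty, and no nonempty relatively open subset of $Z_0$ is regular.

Let $Z_1$ be the relatively open set of all $(a,b,w)\in\Gamma_\varphi$ with $a,b\in(0,\infty)^2$ and $a_1/b_1\ne a_2/b_2$. The derivative of $\Phi_w$ at $b$ is the non-scalar matrix $\operatorname{diag}(b_i^2/a_i^2)$. Thus $\Phi_w(b+\varepsilon(1,1))-a\notin\mathbb R(1,1)$ for small $\varepsilon>0$. By Lemma 3.7, each point of $Z_1$ is a limit of points of $Z_1$ compatible with it.

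We apply Proposition 3.6 to $Z=Z_0\times Z_1$. Properties (a) and (b) follow by varying the second factor.

For (c), take a closed ball centred in $O$ that consists of triples compatible with $S$ and meets $Z$ only inside $O$. Let $\pi$ be the $Z_1$-component of its centre. By the choice of $Z_0$, this ball contains a sequence of points of $Z$ that have $Z_1$-component $\pi$ and violate regularity. We take the sequence in the concentric ball of half the radius. Its weak limit $\bar P=(\bar x,\bar y,\bar u)$ is compatible with $S$, and its limits (3.1) satisfy $\alpha\le0\le\beta$.

If $\bar P\notin\Gamma_{f\oplus\varphi}$, put $Q=\bar P$. Otherwise $(\alpha,\beta)\ne(0,0)$. If $\beta>0$, put

$$Q^+=\{(\bar y+e,\bar u+v),\ (\bar y-e,\bar u-v)\},\qquad Q^-=\{(\bar x,\bar u)\},$$

where $e$ and $v$ are small and $0<\langle e,v\rangle<\beta$. If $\beta=0>\alpha$, split the point $(\bar x,\bar u)$ instead, with $\alpha<\langle e,v\rangle<0$. In each case $Q$ is clean and has the first property of a decoy.

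Let a sample $S'$ contain $Q$, and let $(y',u')\in S'^+$. If $(\bar y,\bar u)$ was split, averaging two monotonicity inequalities gives $\langle\bar y-y',\bar u-u'\rangle\ge-\langle e,v\rangle>-\beta$. So in all cases the limit (3.2) is positive, except possibly at $(y',u')=(\bar y,\bar u)$, where it is nonnegative. The symmetric statement holds for $S'^-$.

Now replace $\pi$ in every term of the sequence by a nearby $\pi'\in Z_1$ compatible with $\pi$. The strict inequalities persist, and the exceptional ones become strict. A late term of the modified sequence lies in $O$ and is compatible with $S'$. Thus $Q$ is a decoy, and (iii) fails. □

### 3.4. The criterion for a space

Call a weakly null sequence $w=(w_n)$ in $E^*$ a *type* if $|w|=\lim\|w_n\|$ exists and $f_w^*(\eta)=\lim f^*(\eta+w_n)$ exists for every $\eta$. By separability, every weakly null sequence has a subsequence that is a type.

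**Lemma 3.9.** *Suppose that there is a weakly convergent method for $f$. Then there are $\eta_0\in E^*$ and $\rho_0>0$ such that, for each type $w$ with $|w|\le\rho_0$, the function $f_w^*-f^*(\cdot+c(w))$ is constant on $\eta_0+\rho_0\mathbb B$ for some $c(w)\in E^*$. Moreover, $c(w)\to0$ as $|w|\to0$.*

*Proof.* For a closed ball $K\subset E$, let $U_K$ be the set of all $u$ such that $\Phi_u|_K$ is weakly continuous. We first show that some $U_K$ is somewhere dense.

Suppose not. By separability and Baire's theorem, the set $U$ of all $u$ for which $\Phi_u$ is weakly continuous on no ball is dense. We verify the hypotheses of Proposition 3.6 for $Z=\Gamma$. Property (a) is clear.

Fix $u\in U$. Call $(\bar x,\bar y)$ a *centre* on a ball not containing $\bar y$ if $\Phi_uy=\bar x+t(y)(y-\bar y)$ on that ball for some scalars $t(y)$. Two centres $(\bar x,\bar y)$ and $(\hat x,\hat y)$ on the same ball must have $\bar y=\hat y$. Indeed, their scalars agree for $y\notin\operatorname{span}\{\bar x,\bar y,\hat x,\hat y\}$, and then $\bar x-\hat x=t(y)(\bar y-\hat y)$. If $\bar y\ne\hat y$, the scalar is constant on a dense subset of the ball. So $\Phi_u$ is affine, hence weakly continuous, on that ball, which is excluded.

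In particular, $\Phi_uy-\Phi_uy'\notin\mathbb R(y-y')$ for some $y\ne y'$. Lemma 3.7 then gives (b).

For (c), choose $u\in U$ and a closed ball $K$ such that the triples $(\Phi_uy,y,u)$, $y\in K$, lie in $O$ and in a closed ball of triples compatible with $S$. If there is a centre on some sub-ball of $K$, replace $K$ by that sub-ball. By the uniqueness just proved, no pair $(\bar x,\bar y)$ with $\bar y\in K$ is now a centre on a sub-ball of $K$.

Choose $y_n\in\operatorname{int}K$ with $y_n\rightharpoonup\bar y$ and $\Phi_uy_n\rightharpoonup\bar x\ne\Phi_u\bar y$. The triple $Q=(\bar x,\bar y,u)$ is clean and compatible with $S$. Let $S'\supset Q$ be a sample. For large $n$ we have $y_n\ne\bar y$, and $(\Phi_uy_n,y_n,u)$ is compatible with $S'\setminus Q$. Since $(\bar x,\bar y)$ is not a centre near $y_n$, Lemma 3.7 gives points of $\Gamma$ arbitrarily close to this triple that are compatible with $Q$. So $Q$ is a decoy, and Proposition 3.6 gives a contradiction.

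Thus there are a ball $K$ about some $y_0$, a functional $u_0$ and $\rho_0>0$ with

$$u_0+2\rho_0\mathbb B\subset\overline{U_K},\qquad H(Gy_0+2\rho_0\mathbb B)\subset K.$$

Put $\eta_0=Gy_0+u_0$. Given a type with $|w|\le\rho_0$, pass to a subsequence with $H(Gy_0+w_n)\rightharpoonup\bar y$, and set $c=G\bar y-Gy_0$. Continuity of $G$ and $H$ shows that $c\to0$ as $|w|\to0$.

For $\eta\in Gy_0+U_K$ we have $H(\eta+w_n)\rightharpoonup H(\eta+c)$, and therefore $H(\eta+c)\in\partial f_w^*(\eta)$. By continuity this holds throughout $\eta_0+2\rho_0\mathbb B$. Two continuous convex functions with a common subgradient at each point of a ball differ there by a constant. □

Under the conclusion of Lemma 3.9, put

$$p(\zeta)=D_{f^*}(\eta_0+\zeta,\eta_0),\qquad m(t)=\inf_{\|\zeta\|\ge t}p(\zeta)>0\quad(t>0).$$

Fix a norm $\|\cdot\|_\sigma$ on $E^*$ that induces the weak topology on bounded sets.

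**Lemma 3.10.** *There is $\rho>0$ with the following property. For each compact $L\subset\rho\mathbb B$ and each $\varepsilon>0$ there is $\delta>0$ such that*

$$\tfrac12p(w)-\varepsilon\le p(\zeta+w)-p(\zeta)\le2p(w)+\varepsilon\tag{3.5}$$

*for all $\zeta\in L$ and all vectors $w\in\rho\mathbb B$ with $\|w\|_\sigma\le\delta$.*

*Proof.* For a type $w$, write $p_w(\zeta)=\lim p(\zeta+w_n)$. By Lemma 3.9,

$$p_w(\zeta)=p(\zeta+c(w))+\kappa(w)\qquad(\|\zeta\|,|w|\le\rho_0).\tag{3.6}$$

Since $\nabla p$ is injective, $c(w)$ and $\kappa(w)$ are determined by the values of $p_w$ near $0$.

Choose $\rho_1\le\rho_0/2$ so that $\|c(w)\|\le\rho_0/2$ whenever $|w|\le\rho_1$. Weak lower semicontinuity gives $\|c\|\le\liminf\|w_n-c\|$, so $\liminf\|w_n-c\|\ge|w|/2$. Hence

$$\kappa(w)=p_w(-c(w))\ge m(|w|/3)\qquad(0<|w|\le\rho_1).\tag{3.7}$$

Let $w'$ and $w$ be types. Choosing $k_n$ to grow fast enough and passing to a subsequence, we obtain a type $w'*w=(w_n'+w_{k_n})$ with $p_{w'*w}(\zeta)=\lim p_w(\zeta+w_n')$. If $|w'|$, $|w|$ and $|w'*w|$ are at most $\rho_1$, two applications of (3.6) show that

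$$c(w'*w)=c(w')+c(w),\qquad\kappa(w'*w)=\kappa(w')+\kappa(w).$$

Let $0<|w|\le\rho_1/2$, and put $w^1=w$ and $w^{j+1}=w^j*w$. As long as these types have size at most $\rho_1$, the numbers $j\kappa(w)=\kappa(w^j)\le p_{w^j}(0)$ stay bounded. So there is a first $j$ with $|w^{j+1}|>\rho_1$, and then $|w^j|>\rho_1/2$. By (3.7), $j\kappa(w)\ge m(\rho_1/6)$, while $j\|c(w)\|\le\rho_0/2$. Therefore $\|c(w)\|\le C\kappa(w)$ with $C$ independent of $w$. This also holds when $|w|=0$.

Since $\nabla p(0)=0$, we can choose $\rho\le\rho_1/2$ so that $\|\nabla p\|\le1/(3C)$ on $[\zeta,\zeta+c(w)]$ whenever $\|\zeta\|,|w|\le\rho$. Then

$$\tfrac23\kappa(w)\le p_w(\zeta)-p(\zeta)\le\tfrac43\kappa(w).$$

Comparison with $\zeta=0$ gives $\frac12p_w(0)\le p_w(\zeta)-p(\zeta)\le2p_w(0)$. If (3.5) failed for every $\delta$, compactness of $L$ would give a type violating this inequality. □

**Lemma 3.11.** *Under the conclusion of Lemma 3.9, there is a convex $C^1$ function $f_0$ on $E$ with weakly continuous gradient such that $f_0(x)\to\infty$ as $\|x\|\to\infty$.*

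*Proof.* Put $s=m(\rho)/8$ and $\varepsilon_k=2^{-k}s$ for $k\ge1$. Choose $r\in(0,\rho/2]$ with $p\le s$ on $2r\mathbb B$.

*Step 1: compact pieces.* We construct finite sets $N_k\subset r\mathbb B$ and numbers $0<\delta_k(\zeta)\le d_k$ for $k\ge1$. From them we form $X_0=\operatorname{conv}(\{0\}\cup N_1)$ and

$$X_k=\operatorname{conv}\big(\{0\}\cup\{\zeta'-\zeta:\zeta\in N_k,\ \zeta'\in N_{k+1},\ \|\zeta'-\zeta\|_\sigma\le\delta_k(\zeta)\}\big).$$

At stage $k$ the sets $X_0,\dots,X_{k-2}$ are known. Choose $d_k$ so that (3.5) holds with

$$L=(X_0+\dots+X_{k-2})\cap\rho\mathbb B,\qquad\varepsilon=\varepsilon_k,\qquad\delta=2d_k,$$

where $L=\{0\}$ for $k=1$. For $k\ge2$ also require $d_k\le\frac12\min_{N_{k-1}}\delta_{k-1}$. For each $\zeta\in r\mathbb B$, choose $\delta_k(\zeta)\le d_k$ so that (3.5) holds with $L=\{\zeta\}$, $\varepsilon=\varepsilon_k$ and $\delta=\delta_k(\zeta)$. By weak compactness there is a finite $N_k\subset r\mathbb B$ such that the $\|\cdot\|_\sigma$-balls of radii $\delta_k(\zeta)/2$ about the points $\zeta\in N_k$ cover $r\mathbb B$.

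Each $X_k$ is a compact convex subset of $2r\mathbb B$. For $k\ge1$ we have $\|\cdot\|_\sigma\le d_k$ on $X_k$, and $\sum_{l\ge k}d_l\le2d_k$.

Given $\xi\in r\mathbb B$, choose $\zeta_k\in N_k$ whose covering ball contains $\xi$. Then $\zeta_k\rightharpoonup\xi$. The vectors $w_0=\zeta_1$ and $w_k=\zeta_{k+1}-\zeta_k$ lie in $X_0$ and $X_k$, respectively. The left inequality in (3.5) gives $p(w_k)\le2(p(\zeta_{k+1})-p(\zeta_k))+2\varepsilon_k$ for $k\ge1$. Thus

$$\xi=\sum_{k\ge0}w_k\ \text{ weakly},\qquad\sum_{k\ge0}p(w_k)\le5s.\tag{3.8}$$

*Step 2: estimates for sums.* Let $b_j\in\sum_{k\in I_j}X_k$, where $I_1<\dots<I_l$ are finite sets of positive integers, all of one parity. If $\sum p(b_j)\le2s$, then

$$p\Big(\sum_jb_j\Big)\le2\sum_jp(b_j)+\sum_{k\ge\min I_1}\varepsilon_k<m(\rho).\tag{3.9}$$

This follows by induction from the right inequality in (3.5). The bound $m(\rho)$ keeps each $b_j$ and each partial sum in $\rho\mathbb B$.

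We deduce that for every $\theta>0$ there is $C_\theta$ such that all finite sums with $w_k\in X_k$ satisfy

$$\Big\|\sum w_k\Big\|\le\theta\sum p(w_k)+C_\theta.\tag{3.10}$$

It suffices to treat positive indices of one parity. Split them into at most $1+s^{-1}\sum p(w_k)$ successive groups, with $\sum p(w_k)\le2s$ in each group. By (3.9), each group sum has norm at most $\rho$.

Given $\tau>0$, use $p(\zeta)=o(\|\zeta\|)$ to choose an integer $J\ge1/\tau$ with $Jp\le2s$ on $\rho(\tau J)^{-1}\mathbb B$. Apply (3.9) to at most $J$ successive group sums, each divided by $\tau J$. It shows that the total of these group sums has norm at most $\rho\tau J$. Hence

$$\Big\|\sum w_k\Big\|\le\rho\tau\Big(s^{-1}\sum p(w_k)+1+J\Big),$$

which proves (3.10).

*Step 3: the function.* Define

$$\phi_k(x)=\max_{w\in X_k}\big(\langle x,w\rangle-p(w)\big)\ge0,\qquad f_0=\sum_{k\ge0}\phi_k.$$

The maximizer $w_k(x)$ is unique, equals $\nabla\phi_k(x)$, and is sequentially continuous from the weak to the norm topology. Also

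$$p(w_k(x))\le\langle x,w_k(x)\rangle\le\phi_k(2x).\tag{3.11}$$

By (3.10) with small $\theta$ and the first inequality in (3.11), the partial sums of $\sum p(w_k(x))$ are bounded uniformly for $x$ in a bounded set. So are the partial sums of $\sum w_k(x)$. The latter series converges uniformly in $\|\cdot\|_\sigma$. It therefore converges weakly to a weakly continuous map $W$. Integration along segments shows that $f_0$ is finite, is Lipschitz on bounded sets, and has Gâteaux gradient $W$.

If $x_n\to x$, then (3.11) and continuity of $f_0$ give

$$\limsup_n\sum_{k\ge N}p(w_k(x_n))\le\sum_{k\ge N}\phi_k(2x).$$

The right side tends to zero as $N\to\infty$. Applying (3.9) to even and odd indices separately, we see that the tails of $W(x)$, and of $W(x_n)$ for large $n$, are small in norm. Thus $W(x_n)\to W(x)$, and $f_0$ is $C^1$.

Finally, (3.8) gives $f_0(x)\ge\langle x,\xi\rangle-5s$ for every $\xi\in r\mathbb B$. So $f_0(x)\ge r\|x\|-5s$. □

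**Theorem 3.12.** *For an infinite-dimensional separable reflexive space $E$, the following are equivalent.*

(i) *There is a weakly convergent method for some kernel on $E$.*

(ii) *There is a strongly convergent method for some kernel on $E$.*

(iii) *Some kernel on $E$ has a weakly continuous gradient.*

(iv) *Some convex $C^1$ function $f_0$ on $E$, with $f_0(x)\to\infty$ as $\|x\|\to\infty$, has a weakly continuous gradient.*

*Proof.* Corollary 3.4 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial. Lemmas 3.9–3.11 give (i)$\Rightarrow$(iv).

Assume (iv). After a translation and the subtraction of a constant, $f_0\ge f_0(0)=0$. By convexity, $f_0(x)\ge r\|x\|-C$ for some $r,C>0$. Let $R\colon E\to\ell^2$ be bounded, linear and injective, and put

$$f(x)=\|Rx\|^2+\sum_{j\ge1}\big(t_jf_0(x/t_j)+\gamma_jf_0(jx)\big).$$

Here $t_j$ is large and $\gamma_j>0$ is small, so that the gradient of the $j$-th term has norm at most $2^{-j}$ on $j\mathbb B$. Then $f$ is strictly convex, $C^1$ and bounded on bounded sets, and $\nabla f$ is weakly continuous. It is strongly coercive, since $f(x)\ge\sum_{j\le J}(r\|x\|-Ct_j)$ for every $J$.

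Let $(x_n)$ be a minimizing sequence of $f-\langle\cdot,\xi\rangle$. It converges weakly to the unique minimizer $x$, and $f(x_n)\to f(x)$. All summands of $f$ are nonnegative and weakly lower semicontinuous, so $f_0(jx_n)\to f_0(jx)$ for each $j$. By Lemma 2.2, $f_0(j(x_n-x))\to0$. Hence $\limsup\|x_n-x\|\le C/(rj)$ for every $j$, and $x_n\to x$. So $f^*$ is Fréchet differentiable and $f$ is a kernel. □

## 4. Some applications

### 4.1. Function spaces and sequence spaces

**Corollary 4.1.** *If $E$ contains an isomorphic copy of $\ell^p(\ell^q)$ with $1<p,q<\infty$ and $p\ne q$, then no kernel on $E$ admits a weakly convergent method. This applies to $L^p[0,1]$ and $W^{k,p}(\mathbb R^d)$ for $1<p<\infty$, $p\ne2$.*

*Proof.* Otherwise Theorem 3.12 gives a kernel $f$ with weakly continuous gradient. Put $g=D_f(\cdot,0)$. Then $g(x_n)\to0$ if and only if $x_n\to0$, and $g(x_n)$ is bounded if and only if $x_n$ is bounded.

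Let $(e_i^j)_i$ be the basis of the $j$-th copy of $\ell^q$. Fix $n$, and pass to subsequences so that $\kappa_j=\lim_ig(n^{-1/q}e_i^j)$ exists for $j\le n$.

A sum of $n$ distinct vectors $n^{-1/q}e_i^j$ with the same $j$ has norm comparable to $1$. By Lemma 2.2 its $g$-value can be made arbitrarily close to $n\kappa_j$. Hence $c\le n\kappa_j\le C$, with $c,C>0$ independent of $n$ and $j$.

Now take one such vector for each $j\le n$. The $g$-value of their sum can be made arbitrarily close to $\sum\kappa_j\in[c,C]$. Its norm is comparable to $n^{1/p-1/q}$, which tends to $0$ or $\infty$. This is a contradiction.

By Khintchine's inequality, $L^p[0,1]$ contains $\ell^p(\ell^2)$. The space $W^{k,p}(\mathbb R^d)$ is isomorphic to $L^p[0,1]$. □

**Corollary 4.2.** *Let $E$ be a closed subspace of an $\ell^p$-sum of finite-dimensional spaces, where $1<p<\infty$. Then some kernel on $E$ admits a strongly convergent method.*

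*Proof.* Give each summand a smooth norm $|\cdot|_n$ within a factor $2$ of its original norm. The restriction of $\sum|x_n|_n^p$ to $E$ satisfies Theorem 3.12(iv). □

An example is $(\bigoplus_n\ell^1_n)_{\ell^2}$, which has no equivalent uniformly convex or uniformly smooth norm.

### 4.2. Dependence on the kernel

**Corollary 4.3.** *Let $E=\ell^p$ and $f=\|\cdot\|^r/r$, where $1<p,r<\infty$. If $r=p$, there is a strongly convergent method. If $r\ne p$, there is no weakly convergent method.*

*Proof.* The first claim follows from Corollary 3.4. For the second, let $p',r'$ be the conjugate exponents and take $w_n=te_n$ with small $t>0$. Then $f_w^*(\eta)=(\|\eta\|^{p'}+t^{p'})^{r'/p'}/r'$. If a weakly convergent method existed, differentiating the identity in Lemma 3.9 would give

$$\eta+c=\big(1+t^{p'}/\|\eta\|^{p'}\big)^{(r-1)(r'-p')/p'}\eta$$

for all nonzero $\eta$ in a ball. For $r\ne p$ this makes $c$ a nonzero multiple of each such $\eta$, which is impossible. □

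**Example 4.4.** Piecewise regularity is strictly weaker than weak continuity of $G$. Let $b\ge0$ be a nonzero smooth function supported in $[1,2]$. On $\ell^2$ put

$$f(x)=\tfrac12\|x\|^2+\varepsilon\sin(x_0)\exp\Big(-\sum_{n\ge1}b(x_n)\Big).$$

Since $b'^2\le2\|b''\|_\infty b$, the perturbation has bounded Hessian. So $f$ is a kernel for small $\varepsilon>0$. The sequence $(te_n)$ with $b(t)>0$ shows that $G$ is not weakly continuous.

On each ball of radius $1/2$, however, the perturbation depends on finitely many coordinates. If $x_n$ and $y_n$ each stay in such a closed ball, the limit triple in Definition 3.1 lies in $\Gamma$, and $\alpha-\beta=\lim\|u_n-u\|^2\ge0$. Hence $f$ is piecewise regular and Theorem 3.3 applies.

## 5. An example

We show that the schemes (1.2) can fail even when $E$ is finite-dimensional and $A$ is monotone as well as BISM.

**Example 5.1.** Let $E=\mathbb R^2\times\mathbb R^2$ and $f(a,b)=\frac12|a|^2+h(b_1)+h(b_2)$, where $h'(t)=t$ for $t\ge-1$ and $h'(t)=(t-1)/2$ for $t\le-1$. This kernel is strongly convex and has a Lipschitz gradient. Let $J$ be the rotation by a right angle, let $\sigma$ be the coordinatewise truncation to $[-1,1]$, and let $e=(2,2)$. Put

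$$A(a,b)=\big(\tfrac16(Ja+a-2\sigma(b)),\ e+\tfrac16\sigma(b)\big),\qquad B=N_C-(0,e),$$

where $N_C$ is the normal cone of $C=\{(a,a):|a|\le1\}$.

Write $\Delta$ for the difference of values at two points. Put $s=\Delta\sigma(b)$, $d=\Delta a-s$ and $r=(J+I)d+(J-I)s$. Then

$$6\Delta A=(r,s),\qquad\langle\Delta a,r\rangle=|d|^2-|s|^2,\qquad|r|^2\le4(|d|^2+|s|^2).$$

Since $\langle\Delta b,s\rangle\ge|s|^2$, the operator $A$ is monotone.

The map $y=H(G-A)$ acts on each coordinate of $b$ as an increasing function with slope $5/3$ on $[-1,1]$. Hence

$$6\langle\Delta y,\Delta A\rangle\ge|d|^2-|s|^2-\tfrac16|r|^2+\tfrac53|s|^2\ge\tfrac13|d|^2,$$

so $A$ is BISM.

On $C$ we have $G=I$. The map $T_\lambda$ sends $(a,a)\in C$ to $(a^+,a^+)$, where $a^+$ is the projection of $a-\lambda Ja/12$ onto the unit disc. The only solution is therefore $0$.

Take $x_0=0$ and $x_1\in C\setminus\{0\}$ in (1.2). Then $x_n=(a_n,a_n)$ with $a_{n+1}=\beta_na_n+\theta_na_n^+$. Under the hypotheses of either [15, Theorem 3.3] or [15, Theorem 3.7], we have $\beta_n\ge0$, $\theta_n>0$, $\liminf\theta_n>0$ and $\beta_n+\theta_n\to1$. By induction $\langle a_{n+1},a_n\rangle>0$, so no $a_n$ vanishes. If $a_n\to0$, then for large $n$

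$$|a_{n+1}|^2=\big((\beta_n+\theta_n)^2+\theta_n^2\lambda^2/144\big)|a_n|^2>|a_n|^2,$$

a contradiction. Thus neither scheme converges to the solution, for any $\lambda>0$.

## 6. Conclusions

For the kernels and deterministic methods of Section 2, we have characterized the separable reflexive spaces in which all solvable BISM inclusions can be solved for some kernel. They are the spaces that carry a kernel with weakly continuous gradient, and in them strong convergence is attainable. For an individual kernel, piecewise regularity is sufficient, and it is necessary once two real variables are adjoined. We do not claim that these variables can always be omitted. Algorithm 3.2 establishes that a convergent method exists, but it relies on nonconvex feasibility tests and comes with no complexity bound.

## References

[1] *H. H. Bauschke, X. Wang, L. Yao*: General resolvents for monotone operators: Characterization and extension. arXiv:0810.3905.

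[2] *J. M. Borwein, J. D. Vanderwerff*: Convex Functions: Constructions, Characterizations and Counterexamples. Cambridge University Press, Cambridge, 2010.

[3] *H. Brézis*: Équations et inéquations non linéaires dans les espaces vectoriels en dualité. Ann. Inst. Fourier *18* (1968), 115–175.

[4] *H. Brézis, E. Lieb*: A relation between pointwise convergence of functions and convergence of functionals. Proc. Am. Math. Soc. *88* (1983), 486–490.

[5] *M. N. Bùi, P. L. Combettes*: Bregman forward-backward operator splitting. Set-Valued Var. Anal. *29* (2021), 583–603.

[6] *D. Butnariu, G. Kassay*: A proximal-projection method for finding zeros of set-valued operators. SIAM J. Control Optim. *47* (2008), 2096–2136.

[7] *C. Izuchukwu, S. Reich, Y. Shehu*: Convergence of two simple methods for solving monotone inclusion problems in reflexive Banach spaces. arXiv:2206.08240.

[8] *N. J. Kalton*: M-ideals of compact operators. Ill. J. Math. *37* (1993), 147–169.

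[9] *N. J. Kalton, D. Werner*: Property (M), M-ideals, and almost isometric structure of Banach spaces. J. Reine Angew. Math. *461* (1995), 137–178.

[10] *A. S. Kechris*: Classical Descriptive Set Theory. Springer, New York, 1995.

[11] *P.-L. Lions, B. Mercier*: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. *16* (1979), 964–979.

[12] *A. S. Nemirovsky, D. B. Yudin*: Problem Complexity and Method Efficiency in Optimization. Wiley, New York, 1983.

[13] *F. U. Ogbuisi, C. Izuchukwu*: Approximating a zero of sum of two monotone operators which solves a fixed point problem in reflexive Banach spaces. Numer. Funct. Anal. Optim. *41* (2020), 322–343.

[14] *S. Reich, S. Sabach*: Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces. Nonlinear Anal. *73* (2010), 122–135.

[15] *Y. Tang, R. Promkam, P. Cholamjiak, P. Sunthrayuth*: Convergence results of iterative algorithms for the sum of two monotone operators in reflexive Banach spaces. Appl. Math. *67* (2022), 129–152.
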